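# Collapse of Finite-Memory Gaussian Process Dynamical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact simulation of a Gaussian process state space model requires conditioning on the whole past trajectory. Beckers and Hirche proposed to keep only the last $m$ transitions, which gives a Markov chain. We ask whether this chain has a non-degenerate equilibrium distribution, as the memoryless model does. For the squared exponential and other smooth stationary kernels, the answer is no once $m$ exceeds the state dimension, for all training data, hyperparameters and linear feedback laws. The model collapses: almost surely, at all but a vanishing fraction of times, the state nearly repeats one of its last $m$ values. For shorter memories we find the sharp data-independent threshold. If an explicit exponent is negative, the model collapses for every training set. If it is positive, the model with no data or sufficiently noisy data is geometrically ergodic. With Matérn kernels of order below one, the model is geometrically ergodic for every memory length.

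## I. Introduction

Simulation models are often run far beyond the duration of their training data, for instance to estimate average costs or to see whether a controller removes an oscillation. Gaussian processes (GPs) are attractive for this task because they quantify the uncertainty about the transition map [1]. In a Gaussian process state space model (GP-SSM), this map is drawn once and then iterated, so each transition is correlated with all earlier ones [2].

Drawing the transitions independently gives a simple Markov chain, whose equilibrium distributions and recurrent sets are studied in [3]. However, independent draws can misrepresent the uncertainty of a trajectory [4]. Beckers and Hirche [5] introduced an intermediate model, the Gaussian process approximated state space model (GP-ASSM), which treats its last $m$ transitions as noise-free data. They consider its one-step error and its moments. Whether it has an equilibrium distribution for $m\ge1$ seems not to have been asked.

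The closest results concern deep GPs, which are compositions of independent GP samples. Dunlop et al. [6] show that nearby points merge under such compositions if the length scale is large. Kozdoba and Mannor [7] find the sharp threshold for the isotropic squared exponential kernel and prove ergodicity on its other side. That threshold is the zero of the Lyapunov exponent of Gaussian matrix products [8]. Loss of variance is also known for generative models retrained on their own output [9]. These results do not cover the GP-ASSM, whose successive maps are dependent and whose trajectory decides which values are retained.

**Contributions:** We show that the long-run behavior of the GP-ASSM in dimension $n$ is governed by
$$
\lambda_m=\frac12\,\mathbb E\log\sum_{i=1}^{n-m+1}\sigma_i^2\varepsilon_i^2\quad(1\le m\le n),\qquad \lambda_m=-\infty\quad(m>n).\tag{1}
$$
Here the $\varepsilon_i$ are independent standard normal variables, and $\sigma_1^2\le\dots\le\sigma_n^2$ are the principal variances of the prior gradient. If $\lambda_m<0$, the model collapses for every training set (Theorem 1). This condition is sharp (Theorem 2 and Corollary 2). For $m=1$ and an isotropic kernel, (1) gives the same threshold as [7], and each further stored transition removes the steepest remaining direction. Rough Matérn kernels prevent collapse (Theorem 3).

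**Notation:** The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, $W^+$ is the pseudoinverse, and $[a;b]$ denotes vertical stacking. The constant $C$ may change from line to line.

Section II defines the model. Sections III and IV prove collapse and ergodicity, and Section V treats two examples.

## II. Preliminaries and Definitions

### A. Gaussian Process Models

Let $x\in\mathbb R^n$ be the state and $u=Lx$ a linear feedback law. The autonomous case is included. The $n$ components of the transition map are independent zero-mean GPs in $\xi=[x;u]\in\mathbb R^{n_\xi}$ with the common kernel
$$
k(\xi,\xi')=\varphi^2\kappa\big(\|P^{-1/2}(\xi-\xi')\|\big),
$$
where $\varphi>0$ and $P$ is positive definite. The training set has $n_{\mathcal D}\ge0$ pairs and noise variance $\tau^2\varphi^2>0$.

**Assumption 1.** We have $\kappa(\|z\|)=\int e^{i\omega^\top z}\rho(\omega)\,d\omega$ for a probability density $\rho$ on $\mathbb R^{n_\xi}$ that is bounded below by a positive constant near the origin.

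This is assumed throughout. It gives $\kappa(0)=1$, $\kappa(r)<1$ for $r>0$, and $\kappa(r)\to0$ as $r\to\infty$.

**Assumption 2 (smooth kernel).** For some $\alpha\in(0,1]$ we have $\int\|\omega\|^{2+2\alpha}\rho\,d\omega<\infty$, and $r\kappa'(r)\to0$ as $r\to\infty$. The matrix $P$ is scaled so that $\kappa''(0)=-1$.

Both assumptions hold for squared exponential and rational quadratic kernels, Matérn kernels of order $\nu>1$, and the compactly supported $C^2$ Wendland kernels [1], [10].

Let $M=[I;L]^\top P^{-1}[I;L]$, let $\sigma_1^2\le\dots\le\sigma_n^2$ be the eigenvalues of $\varphi^2M$, and let $S=\operatorname{diag}(\sigma_i)$. Under Assumption 2, $\varphi^2M$ is the prior covariance of the gradient of each component of the closed-loop map.

We multiply states and training outputs by $M^{1/2}$ and express them in an orthonormal eigenbasis of $M$. After an isometry of the scaled input space, the states lie in $\mathbb R^n\times\{0\}\subset\mathbb R^{n_\xi}$ and the correlation function is $\kappa(\|z-z'\|)$. In these coordinates, let $(z_i,y_i)$ be the training pairs, $Y$ the matrix with rows $y_i^\top$, and $K$ the correlation matrix of the $z_i$. Set
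$$
\gamma=\tau^2/(\tau^2+\|K\|),\qquad\text{with }\gamma=1\text{ if }n_{\mathcal D}=0.
$$

Let $H$ be the reproducing kernel Hilbert space of the correlation function, and let $D$ denote differentiation in the state. Under Assumption 2, the spectral representation shows that the functional $g\mapsto c\,g(y)+Dg(y)v$ has norm $(c^2+\|v\|^2)^{1/2}$. Since $|e^{i\theta}-1-i\theta|\le2|\theta|^{1+\alpha}$, it also gives
$$
|g(x)-g(y)-Dg(y)(x-y)|\le C\|g\|_H\|x-y\|^{1+\alpha}.\tag{2}
$$

### B. Approximated Models

Fix a finite memory length $m\ge1$. At time $t$, the model stores the pairs $(x_j,x_{j+1})$ for $t-m\le j<t$. We call these $x_j$ the *memory inputs*.

Let $K_t$ be the correlation matrix of the training and memory inputs, with $\tau^2I$ added to the training block. Let $Y_t$ contain the corresponding outputs as rows, and let $k_t(x)$ contain the correlations of these inputs with $x$. The GP-ASSM of [5] is
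$$
\begin{aligned}
x_{t+1}&=f_t(x_t)+s_tS\varepsilon_t,\\
f_t(x)&=Y_t^\top K_t^{-1}k_t(x),\qquad s_t^2=1-k_t(x_t)^\top K_t^{-1}k_t(x_t),
\end{aligned}\tag{3}
$$
with independent $\varepsilon_t\sim\mathcal N(0,I)$. We write $\mathcal F_t$ for the history up to $x_t$. Define the *gap* and the *energy* by
$$
d_t=\min_{1\le j\le m}\|x_t-x_{t-j}\|,\qquad J_t=\operatorname{tr}(Y_t^\top K_t^{-1}Y_t).
$$

**Property 1.**

(a) The function $f_t$ minimizes $\|g\|_H^2+\tau^{-2}\sum_i\|y_i-g(z_i)\|^2$ over all $g\in H^n$ that interpolate the stored pairs. The minimum is $J_t$. The coefficient of $\kappa(\|\cdot-z_i\|)$ in $f_t$ is $\tau^{-2}(y_i-f_t(z_i))$, whose norm is at most $\sqrt{J_t}/\tau$.

(b) The number $s_t$ is the supremum of $g(x_t)$ over all $g\in H$ that vanish at the memory inputs and satisfy $\|g\|_H^2+\tau^{-2}\sum_i g(z_i)^2\le1$. Hence $s_t\ge\sqrt\gamma\,g(x_t)/\|g\|_H$ for every nonzero $g$ that vanishes there.

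(c) We have $J_{t+1}\le J_t+\|S\varepsilon_t\|^2$.

Parts (a) and (b) are the standard variational descriptions of GP regression [11]. For (c), the Schur complement formula shows that adding the new pair raises the energy by $\|x_{t+1}-f_t(x_t)\|^2/s_t^2$. Deleting the oldest constraint cannot raise the minimum in (a).

**Proposition 1.** *We have $s_t^2\le2-2\kappa(d_t)$. For each $\delta>0$ there is $c(\delta)>0$ such that $d_t\ge\delta$ implies $s_t\ge c(\delta)$.*

*Proof.* The first bound is the error variance of predicting by the nearest memory input.

For the second, let $\rho$ be bounded below on the ball of radius $2a$. Fix a real Schwartz function $g_0$ with $g_0(0)=1$ and spectrum in the ball of radius $a$. With $\theta=\min(1,a\delta/m)$, set
$$
g(z)=g_0(z-x_t)\prod_{j=t-m}^{t-1}\sin\frac{\theta\,(z-x_j)^\top(x_t-x_j)}{\|x_t-x_j\|^2}.
$$
Its spectrum lies in the ball of radius $2a$, so $\|g\|_H\le C\|g\|_{L^2}\le C\|g_0\|_{L^2}$. It vanishes at the memory inputs, and $g(x_t)=\sin^m\theta$. Property 1(b) gives the claim. ∎

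The same construction shows that evaluations at distinct points are linearly independent, so $K_t$ is invertible for distinct memory inputs. Thus the *window* $w_t=(x_{t-m},\dots,x_t)$ is a Markov chain on the set $\mathcal W$ of tuples with pairwise distinct entries. Let $\mathcal P$ be its transition kernel. By (3), each $\mathcal P^{m+1}(w,\cdot)$ has an almost everywhere positive Lebesgue density.

A simulation started from one state enters $\mathcal W$ almost surely when its memory is full. We take this to be time zero.

### C. Long-Run Behavior

**Definition 1.** The model *collapses* if, for every initial window and every $\delta>0$,
$$
\tfrac1T\,\#\{t<T:d_t\ge\delta\}\to0\quad\text{almost surely.}
$$

**Definition 2.** An *equilibrium distribution* is an invariant probability measure on $\mathcal W$. The model is *geometrically ergodic* if it has a unique equilibrium distribution $\pi$ and $\|\mathcal P^t(w,\cdot)-\pi\|_{\rm TV}\le C(w)\theta^t$ for some $\theta<1$ and all $w\in\mathcal W$.

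Exact cycles of period at most $m$ have zero predictive variance. They lie outside $\mathcal W$ and are not counted as equilibria.

In a collapsing model, the time average of $s_t^2$ tends to zero. In a geometrically ergodic model, it tends almost surely to a positive constant by the ergodic theorem. The two behaviors therefore exclude each other.

## III. Collapse of Approximated Models

### A. Dissipation of Energy

The mean $f_t$ extrapolates the model's own output and can be large. The next result controls it whenever the variance is not small. Set $N=2m+2$.

**Proposition 2.** *For every $c>0$ there are $p>0$, $C_c<\infty$ and events $G_t\in\mathcal F_{t+N}$ such that $\mathbb P(G_t\mid\mathcal F_t)\ge p$ on $\{s_t\ge c\}$. On $G_t$,*
$$
d_{t+j}\ge1,\quad\|x_{t+j}\|\le\sqrt{J_t}+C_c\quad(1\le j\le N),\qquad J_{t+N}\le\tfrac12J_t+C_c.
$$
*If $\kappa$ has compact support, the last bound can be replaced by $J_{t+N}\le C_c$.*

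*Proof.* Let $R\ge1$, to be fixed below, and put $\bar\kappa=\sup_{r\ge R}|\kappa(r)|$. Let $G_t$ be the event that $s_t\ge c$ and that, for $j=1,\dots,N$:

- $\|\varepsilon_{t+j-1}\|\le B$;
- $x_{t+j}$ has distance at least $R$ from its $m$ predecessors and from all $z_i$.

While these conditions hold, Proposition 1 keeps $s$ at least $\min(c,c(R))$. The noise values that violate the next distance condition therefore have bounded volume, wherever the mean lies. Choose $B$ so that the ball of radius $B$ has at least twice this volume. Each step then succeeds with probability bounded below, which gives $p$.

On $G_t$, Property 1 gives $\sqrt{J_i}\le\sqrt{J_t}+N\sigma_nB$ and $\|x_{i+1}\|\le\sqrt{J_i}+\sigma_nB$ for $t\le i<t+N$.

For $t+m<i\le t+N$, the entries of $K_i-\operatorname{diag}(K+\tau^2I,I)$ have modulus at most $\bar\kappa$. Hence $\|K_i^{-1}\|\le C_0:=2\max(1,\tau^{-2})$ if $R$ is large. For $t+m<i<t+N$, the Cauchy–Schwarz inequality gives
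$$
\|f_i(x_i)\|^2\le J_i\,k_i(x_i)^\top K_i^{-1}k_i(x_i)\le C_0(m+n_{\mathcal D})\bar\kappa^2J_i.
$$
All outputs stored at time $t+N$ were generated at such times $i$. Therefore
$$
J_{t+N}\le C_0\|Y_{t+N}\|_F^2\le4mC_0^2(m+n_{\mathcal D})\bar\kappa^2J_t+C_c.
$$
Choose $R$ so that the coefficient of $J_t$ is at most $1/2$, or zero if $\kappa$ has compact support. ∎

Let $\mathcal C(c,A)$ be the set of windows with $s\ge c$ and $J\le A$.

**Corollary 1.** *With $C_c'=C_c+N\operatorname{tr}S^2$,*
$$
\mathbb E[J_{t+N}\mid\mathcal F_t]\le J_t+C_c'-\tfrac p2J_t\mathbf 1\{s_t\ge c\}.\tag{4}
$$
*For all $c,A>0$ there are $p'>0$ and a probability measure $\mu$ on $\mathcal W$ such that*
$$
\mathcal P^N(w,\cdot)\ge p'\mu\qquad\text{for all }w\in\mathcal C(c,A).\tag{5}
$$

*Proof.* For (4), use Proposition 2 on $G_t$ and Property 1(c) on its complement.

From $\mathcal C(c,A)$, the event $G_0$ puts $w_{m+1}$ in the compact set of 1-separated windows in the ball of radius $\sqrt A+C_c$. Take a second compact set of 1-separated windows, of positive measure, whose entries have distance at least one from this ball. The $(m+1)$-step density is continuous and positive on the product of the two sets. It is therefore bounded below there, which proves (5). ∎

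### B. Convergence with Positive Probability

Near a fixed point, $m$ stored pairs determine the Jacobian along $m-1$ increments. Only the remaining directions are sampled anew. We show that a stable Jacobian can be retained forever if the new samples contract on average.

**Proposition 3.** *Let Assumption 2 hold and $\lambda_m<0$. From every initial window, $x_t$ converges exponentially fast with positive probability. If $m>n$, the limit lies in any prescribed nonempty open set with positive probability.*

*Proof.* The measures $\mathcal P^{m+1}(w,\cdot)$ are mutually equivalent, so it suffices to find one suitable initial window.

*Step 1: constants.* Put $l=\min(m-1,n)$, and let $Q_*$ be the projection onto the last $l$ coordinates. Then $\zeta_t=\|(I-Q_*)S\varepsilon_t\|$ satisfies $\mathbb E\log\zeta_t=\lambda_m$.

Choose $r<1$ and $r_0$ with $\max(e^{\lambda_m},r^{1+\alpha})<r_0<r$. For $\eta>0$ set
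$$
r_\pm=r\pm2\eta,\qquad r_1=r_+^{2+\alpha}/r_-,\qquad\beta_t=\zeta_t+\eta(1+\|S\varepsilon_t\|).
$$
Fix $\eta$ so small that $r_1<r_0<r_-<r_+<1$ and $\mathbb E\log\beta_t<\log r_0$. Define
$$
\Omega_t=1+\sum_{j=0}^t\|S\varepsilon_j\|,\qquad U_0=1,\qquad U_{t+1}=\beta_tU_t+\Omega_tr_1^t.
$$
For small $a\in(0,1)$ we have $\mathbb E\beta_t^a\le r_0^a$. Independence and subadditivity of the $a$-th power give $\mathbb EU_t^a\le C(t+1)^2r_0^{at}$. Hence
$$
Z=\sum_{t\ge0}r_-^{-t}\big[(1+\|S\varepsilon_t\|)U_t+\Omega_tr_1^t\big]
$$
has a finite $a$-th moment. Fix $B$ with $\mathbb P(Z\le B)\ge1/2$. The rest of the proof is deterministic on $\{Z\le B\}$.

*Step 2: secant matrices.* Define
$$
\begin{gathered}
v_t=x_t-x_{t-1},\qquad W_t=[v_{t-l},\dots,v_{t-1}],\\
Q_t=W_tW_t^+,\qquad A_t=W_{t+1}W_t^+,\qquad b_t=(I-Q_t)v_t.
\end{gathered}
$$
For $l=0$, set $Q_t=A_t=0$ and omit all statements about $W_t$. Let $A_*$ be $r$ times a cyclic permutation of the last $l$ coordinate vectors, and zero on the others.

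*Step 3: the initial window.* If $m>n$, let $x_*$ be arbitrary. Otherwise, put
$$
\Gamma=2\sqrt{n/\gamma}\,(\|x_*\|+2)+\|Y\|_F/\tau.
$$
By the decay of $\kappa'$ in Assumption 2, we can choose $x_*$ so far from the data that
$$
\tau^{-1}\Gamma\sum_i|\kappa'(\|x-z_i\|)|\le\eta\qquad\text{whenever }\|x-x_*\|\le1.\tag{6}
$$
The function
$$
g_*(x)=\kappa(\|x-x_*\|)\,x_*+A_*\nabla_y\kappa(\|x-y\|)\big|_{y=x_*}
$$
belongs to $H^n$, fixes $x_*$, and has Jacobian $A_*$ there. Take as initial window its orbit from $x_{-m}=x_*+\delta e$, where $e$ is the last coordinate vector. For $m=1$, start from $x_*+\delta^2e$ instead. For small $\delta$ the entries are distinct, and $J_0\le C$ by Property 1(a).

For $l\ge1$, the columns of $W_0/\delta$ tend to $(A_*-I)A_*^je$ for $l$ consecutive values of $j$ as $\delta\to0$. These vectors form a basis of the range of $Q_*$. Thus, in all cases, there is $\vartheta=\vartheta(\delta)\to0$ with
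$$
\vartheta\ge\delta^{\alpha/2},\qquad\|A_0-A_*\|\le\vartheta,\qquad\|Q_0-Q_*\|\le\vartheta,\qquad\|b_0\|\le\vartheta\delta.
$$

*Step 4: the induction hypothesis.* We claim that for small $\delta$ and all $t$,
$$
\operatorname{rank}W_t=l,\quad\|A_t-A_*\|\le\eta,\quad\|Q_t-Q_*\|\le\eta,\quad\|b_t\|\le\vartheta\delta U_t.\tag{7}
$$
Suppose this holds up to time $t$. The constants below do not depend on $t$ or $\delta$, and the required smallness of $\delta$ does not depend on $t$.

For $j\le t$, a unit vector $v$ in the range of $W_j$ satisfies $\|Q_*v\|\ge1-\eta$, so $r_-\le\|A_jv\|\le r_+$. Since $W_{j+1}=A_jW_j$, the matrix $W_{t+1}$ has rank $l$, and
$$
\|W_j^+\|\le\frac{C}{\delta r_-^j}\quad(0\le j\le t+1),\qquad\|v_j\|\le C\delta r_+^j\quad(-l\le j\le t).\tag{8}
$$
For $l=0$, the second bound follows from $v_j=b_j$ and $U_j\le Br_-^j$. All states so far are therefore within $C\delta\le1$ of $x_*$. Also, $\|A_t\|\le1$.

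*Step 5: the mean in the new direction.* We show that
$$
\|Df_t(x_{t-1})b_t\|\le\eta\|b_t\|.\tag{9}
$$
If $l=n$, then $b_t=0$. Otherwise $l=m-1$, and every linear combination of evaluations at the memory inputs has the form
$$
g\mapsto\bar c\,g(x_{t-1})+\sum_{j=t-l}^{t-1}c_j\big(g(x_j)-g(x_{j-1})\big).
$$
By (2), (8) and $r_+^{1+\alpha}<r_-$, this differs in norm from $g\mapsto\bar c\,g(x_{t-1})+Dg(x_{t-1})W_tc$ by at most $C\delta^\alpha\|W_tc\|$. Its norm is thus at least $\frac12(\bar c^2+\|W_tc\|^2)^{1/2}$.

The stored pairs assign to this functional the value $\bar c\,x_t+A_tW_tc$. By the Riesz representation theorem, each output component has an interpolant of norm at most $2(\|x_*\|+2)$. Property 1(a) now gives $\sqrt{J_t}\le\Gamma$.

Expand $f_t$ in kernel functions. At $x_{t-1}$, the gradient of each memory term is a multiple of some $x_{t-1}-x_j$, which is orthogonal to $b_t$. The training terms have coefficients of norm at most $\Gamma/\tau$. Hence (6) gives (9).

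*Step 6: the next transition.* Let $a_j$, $t-l\le j<t$, be the entries of $W_t^+v_t$. By (8), they are at most $C(r_+/r_-)^t$ in modulus. Define
$$
\Lambda g=g(x_t)-g(x_{t-1})-\sum_ja_j\big(g(x_j)-g(x_{j-1})\big).
$$
By (2) and (8), $\Lambda$ differs in norm from $g\mapsto Dg(x_{t-1})b_t$ by at most $C\delta^{1+\alpha}r_1^t$. Property 1(b) gives
$$
s_t\le\|\Lambda\|\le\|b_t\|+C\delta^{1+\alpha}r_1^t.
$$
Since $f_t$ interpolates the stored pairs,
$$
\Delta_t:=v_{t+1}-A_tv_t=\Lambda f_t+s_tS\varepsilon_t.
$$
Property 1(c) gives $\|f_t\|_H\le C\Omega_t$. Together with (9) and $C\delta^\alpha\le\vartheta$, this yields
$$
\|\Delta_t\|\le\vartheta\delta\big[(1+\|S\varepsilon_t\|)U_t+\Omega_tr_1^t\big].\tag{10}
$$

*Step 7: closing the induction.* The matrices $(I-Q_t)W_{t+1}$ and $W_{t+2}-A_tW_{t+1}$ vanish except for their last columns, which are $b_t$ and $\Delta_t$. Since $Q_t$ and $Q_{t+1}$ have equal rank,
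$$
\|Q_{t+1}-Q_t\|=\|(I-Q_t)Q_{t+1}\|\le\|b_t\|\,\|W_{t+1}^+\|.
$$
Moreover,
$$
A_{t+1}-A_t=(W_{t+2}-A_tW_{t+1})W_{t+1}^++A_t(Q_{t+1}-Q_t),
$$
which has norm at most $(\|\Delta_t\|+\|b_t\|)\|W_{t+1}^+\|$. Sum these bounds over all times up to $t$. By (7), (8), (10) and $Z\le B$, both $\|Q_{t+1}-Q_*\|$ and $\|A_{t+1}-A_*\|$ are at most $\vartheta(1+CB)\le\eta$.

Finally, $A_tv_t$ lies in the range of $W_{t+1}$, so $b_{t+1}=(I-Q_{t+1})\Delta_t$. Using $\|(I-Q_{t+1})S\varepsilon_t\|\le\zeta_t+\eta\|S\varepsilon_t\|$ in the estimates of Step 6, we get
$$
\|b_{t+1}\|\le\beta_t\|b_t\|+C\delta^{1+\alpha}\Omega_tr_1^t\le\vartheta\delta U_{t+1}.
$$
This proves (7). By (8), the trajectory converges exponentially fast to a point within $C\delta$ of $x_*$. ∎

### C. Almost Sure Collapse

An exact GP-SSM draws its transition map only once. The GP-ASSM has a new chance to be trapped whenever its variance is not small. This turns the event of Proposition 3 into an almost sure statement.

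**Theorem 1.** *Let Assumption 2 hold and $\lambda_m<0$, which is automatic for $m>n$. For every training set and every initial window, the following hold.*

*(i) For each $\delta>0$ there is $\epsilon>0$ such that $\#\{t<T:d_t\ge\delta\}=O(T^{1-\epsilon})$ almost surely. In particular, the model collapses.*

*(ii) Every compact subset of $\mathcal W$ is almost surely visited only finitely often, and there is no equilibrium distribution.*

*(iii) If $\kappa$ has compact support, then $d_t\to0$ almost surely.*

*Proof.* Fix $0<c\le c(1)$. Propositions 1 and 3 show that $s_t\to0$ has positive probability from every window. Apply (5) to $\mathcal C(c,2C_c+1)$. We obtain $p_0>0$ and $T_0$ such that, from every window in this set,
$$
\mathbb P(s_t<c\text{ for all }t\ge T_0)\ge p_0.
$$

From $\mathcal C(c,2^j)$, the events $G_0,G_N,\dots,G_{(j-1)N}$ all occur with probability at least $p^j$. They lead into $\mathcal C(c,2C_c+1)$. Thus, with probability at least $p_0p^j$, the chain does not visit $\{s\ge c\}$ from time $jN+T_0$ on. By the strong Markov property, for every initial window,
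$$
\mathbb E\,\#\{t:w_t\in\mathcal C(c,2^j)\}\le\frac{jN+T_0}{p_0p^j}\le C2^{C_1j}.\tag{11}
$$
Every compact subset of $\mathcal W$ lies in one of these sets. By (11), an invariant probability measure would give each of them mass zero. This proves (ii).

Summing (4) gives $\sum_{t<T}\mathbb E[J_t\mathbf 1\{s_t\ge c\}]\le CT$, where $C$ may depend on the initial window. Together with (11),
$$
\mathbb E\,\#\{t<T:s_t\ge c\}\le C2^{C_1j}+CT2^{-j}.
$$
Choose $2^j$ of order $T^{2\epsilon}$, where $2\epsilon=1/(C_1+1)$. The bound becomes $O(T^{1-2\epsilon})$. Markov's inequality and the Borel–Cantelli lemma along dyadic $T$ give the almost sure bound $O(T^{1-\epsilon})$. Taking $c\le c(\delta)$ proves (i).

If $\kappa$ has compact support, $G_0$ leads from all of $\{s\ge c\}$ into $\mathcal C(c,2C_c+1)$. The expected number of visits to $\{s\ge c\}$ is then finite for every $c$, which proves (iii). ∎

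Outside a set of starting times of density zero, any trajectory segment of fixed length therefore stays arbitrarily close to a set of $m$ points.

## IV. Ergodicity of Approximated Models

We use two known results.

- Anderson's inequality [12] gives $\mathbb P(\|v+X\|\le r)\le\mathbb P(\|X\|\le r)$ for every centered Gaussian vector $X$ and fixed vector $v$.
- Harris' theorem [13, Thm. 1.2] applies to a Markov kernel $\mathcal Q$ with $\mathcal QV\le\theta V+C$ for some $V\ge0$ and $\theta<1$. If a one-step minorization as in (5) holds on every sublevel set of $V$, then $\mathcal Q$ is geometrically ergodic.

**Proposition 4.** *Suppose that, for some $a>0$ and $\theta<1$,*
$$
\mathbb E[s_{t+1}^{-a}\mid\mathcal F_t]\le\theta s_t^{-a}+C.\tag{12}
$$
*Then the model is geometrically ergodic.*

*Proof.* Iteration gives $\mathbb E[(s_t/s_{t+N})^a\mid\mathcal F_t]\le\theta+C_2s_t^a$ with $C_2=C/(1-\theta)$. Choose $c$ with $\theta'=\theta+C_2c^a<1$, and take $p$ and $C_c'$ from (4).

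Choose $b\in(0,\frac12]$ small and then $A\ge4C_c'/p$ large, so that
$$
(1-p/8)^{1/2}(1+C_2)^b<1,\qquad(1+C_c'/A)^{1/2}\theta'^{\,b}<1.\tag{13}
$$
For $V_t=(A+J_t)^{1/2}s_t^{-ab}$, the Cauchy–Schwarz and Jensen inequalities give
$$
\frac{\mathbb E[V_{t+N}\mid\mathcal F_t]}{V_t}\le\left(\frac{A+\mathbb E[J_{t+N}\mid\mathcal F_t]}{A+J_t}\right)^{1/2}(\theta+C_2s_t^a)^b.
$$
By (4), this is at most the first number in (13) if $s_t\ge c$ and $J_t\ge A$. It is at most the second if $s_t<c$. On the remaining set, the expectation of $V_{t+N}$ is bounded.

Since $s\le1$, each sublevel set of $V$ lies in some $\mathcal C(c',A')$. By (5), Harris' theorem applies to $\mathcal P^N$. Its unique invariant measure is also invariant for $\mathcal P$. Since $\mathcal P$ does not increase total variation distances, the claim follows. ∎

### A. Smooth Kernels

**Theorem 2.** *Let Assumption 2 hold and $1\le m\le n$. If $\lambda_m+\frac12\log\gamma>0$, the model is geometrically ergodic. If $\lambda_m+\frac12\log\gamma\ge0$, then $\mathbb P(d_t\to0)=0$ from every initial window.*

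*Proof.* Let $R_t$ be the distance from $x_t$ to the affine hull of the memory inputs. Let $x_t'$ be the reflection of $x_t$ in this hull. The function $g=\kappa(\|\cdot-x_t\|)-\kappa(\|\cdot-x_t'\|)$ vanishes on the hull and satisfies
$$
\|g\|_H^2=2g(x_t)=2(1-\kappa(2R_t)).
$$
Property 1(b) gives
$$
s_t\ge\sqrt\gamma\,h(R_t),\qquad h(R)=\inf_{r\ge R}\sqrt{(1-\kappa(2r))/2}.
$$
The function $h$ is nondecreasing, and $h(R)=R(1+O(R^{2\alpha}))$ as $R\to0$.

The hull of $x_{t-m+1},\dots,x_t$ has dimension at most $m-1$. Choose an $\mathcal F_t$-measurable orthogonal projection $\Pi$ of rank $q=n-m+1$ that annihilates its directions. Then $R_{t+1}\ge\|\Pi(x_{t+1}-x_t)\|$. By Anderson's inequality, $R_{t+1}$ is conditionally stochastically larger than $s_t\|\Pi S\varepsilon_t\|$.

By Cauchy interlacing, the ordered eigenvalues of the compression of $S^2$ to the range of $\Pi$ are at least $\sigma_1^2,\dots,\sigma_q^2$. Thus, in conditional stochastic order,
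$$
s_{t+1}\succeq\sqrt\gamma\,h(s_t\chi),\qquad\chi^2=\sum_{i=1}^q\sigma_i^2\varepsilon_i^2,\tag{14}
$$
where $\chi$ is independent of $\mathcal F_t$ and $\mathbb E\log\chi=\lambda_m$.

Suppose first that $\mathbb E\log(\sqrt\gamma\chi)>0$. Choose $\eta,a\in(0,1)$ so small that $\theta=\mathbb E[((1-\eta)\sqrt\gamma\chi)^{-a}]<1$. For some $R_0>0$ we have $h(R)\ge(1-\eta)\min(R,R_0)$. Hence (14) implies (12), and Proposition 4 gives both claims.

In the case of equality we use a supermartingale of Lamperti type [14]. The variable $X=-\log(\sqrt\gamma\chi)$ has mean zero, positive variance and exponential tails. For large $y=-\log s_t$, (14) and the monotonicity of $h$ show that $-\log s_{t+1}$ is conditionally stochastically smaller than $y+X_y$, where
$$
X_y=\max(X,-y/2)+Ce^{-\alpha y}.
$$
As $y\to\infty$, the mean of $X_y$ vanishes exponentially fast, its second moment tends to $\mathbb EX^2>0$, and its third moment stays bounded. The inequality
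$$
\sqrt{y+z}\le\sqrt y+\frac z{2y^{1/2}}-\frac{z^2}{8y^{3/2}}+\frac{z^3}{16y^{5/2}}\qquad(z\ge-y)
$$
therefore gives $\mathbb E\sqrt{y+X_y}\le\sqrt y$ for all $y$ above some $y_0$.

Start $\sqrt{-\log s_t}$ at any fixed time and stop it when $-\log s_t\le y_0$. The resulting nonnegative supermartingale almost surely has a finite limit. Hence $\mathbb P(s_t\to0)=0$, and Proposition 1 completes the proof. ∎

Taking $\gamma=1$ and combining Theorem 2 with Proposition 3 and Theorem 1 shows that the threshold is exact.

**Corollary 2.** *Under Assumption 2, the model without training data collapses if $\lambda_m<0$ and is geometrically ergodic if $\lambda_m>0$. Its state converges with positive probability if and only if $\lambda_m<0$.*

For $\lambda_m>0$, geometric ergodicity also holds for any fixed training set once $\tau$ is large, since then $\gamma$ is close to one.

### B. Rough Kernels

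**Theorem 3.** *For a Matérn kernel of order $0<\nu<1$, the model is geometrically ergodic for every finite $m\ge1$ and every training set.*

*Proof.* Here $H$ is the Sobolev space of order $\nu+n_\xi/2$, with an equivalent norm [10]. A fixed smooth bump of height one, rescaled to radius $d\le1$, has norm at most $Cd^{-\nu}$. Property 1(b) gives $s_t^{-1}\le C\min(d_t,1)^{-\nu}$.

By Anderson's inequality,
$$
\mathbb E[s_{t+1}^{-1}\mid\mathcal F_t]\le C\big(1+m\,s_t^{-\nu}\,\mathbb E\|S\varepsilon_t\|^{-\nu}\big)\le\tfrac12s_t^{-1}+C'.
$$
The expectation is finite, and the last step is valid, because $\nu<1$. Proposition 4 applies. ∎

## V. Case Study

### A. Open-Loop

Consider $k(x,x')=\varphi^2\exp(-\|x-x'\|^2/2\ell^2)$. With $q=n-m+1\ge1$ and the digamma function $\psi$,
$$
\lambda_m=\log(\varphi/\ell)+\tfrac12\big(\log2+\psi(q/2)\big).
$$
This gives the following rounded thresholds.

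| Memory $m$ | $>n$ | $n$ | $n-1$ | $n-2$ | $n-3$ |
|---|---|---|---|---|---|
| Collapse for all data if $\varphi/\ell$ is below | $\infty$ | 1.887 | 0.944 | 0.694 | 0.572 |

Since $q-1<2e^{\psi(q/2)}<q$, the model without data is geometrically ergodic for $m\le n-\ell^2/\varphi^2$. It collapses for $m\ge n+1-\ell^2/\varphi^2$.

The next example shows that collapse occurs even when the data identify the plant well.

**Example 1.** Let $n=2$ and $\varphi=\ell=1$, so that $\lambda_m<0$ for all $m\ge2$. Consider the oscillator
$$
g(x)=e^{(1-\|x\|^2)/2}Ox,
$$
where $O$ is a rotation by an irrational multiple of $\pi$. Its components belong to $H$. It maps the annulus $\mathcal B=\{\frac12\le\|x\|\le\frac32\}$ into its interior and has no periodic point there.

Fix $m\ge2$. By compactness, there is $\eta>0$ such that every map within $\eta$ of $g$ on $\mathcal B$ keeps all orbits from $\mathcal B$ in $\mathcal B$, with $d_t\ge\eta$ for all $t$.

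Train on a finite grid in $\mathcal B$, repeating each pair $(z,g(z))$ many times. As the number of repetitions grows, the posterior tends in law on $C(\mathcal B)$ to $f+\mathcal I(g-f)$. Here $f$ is a prior sample and $\mathcal I$ is kernel interpolation on the grid. Along nested grids with dense union, $\mathcal Ig\to g$ uniformly because $g\in H^2$. Also, $\mathcal If\to f$ uniformly almost surely, by martingale convergence in $C(\mathcal B)$.

Thus, for suitable data and $x_0\in\mathcal B$, the exact GP-SSM satisfies $d_t\ge\eta$ at all times with probability arbitrarily close to one. For the same data, the GP-ASSM almost surely satisfies this only on a set of times of density zero.

### B. Closed-Loop

The second case study of [5] tests a linear controller on a chaotic plant with $n=3$, using memory one. Suppose this plant is modeled as in Section II with a squared exponential kernel, and the memory is raised to any finite $m\ge4$.

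By Theorem 1, the model collapses for every gain, including zero gain. By Proposition 3, it converges to a point near any prescribed state with positive probability. Eventual settling of such a simulation is therefore not by itself evidence that the controller stabilizes the plant.

### C. Discussion

The effect of memory is not monotone. For $m=0$, the mean is bounded and $\gamma\le s_t^2\le1$, so the chain satisfies Doeblin's condition and has an equilibrium distribution. The exact model can sustain the oscillation of Example 1. Every finite memory above the state dimension leads to collapse. This is consistent with the variance comparison in [5], which concerns two models given the same history. In a long simulation, the models generate different histories.

The results have the following limits.

- We assume zero prior mean, a common kernel and linear feedback. Stored pairs are noise-free, as in [5], so process noise and numerical jitter are not covered.
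- For kernels without compact support, we prove collapse outside a sparse set of times, but not that $d_t\to0$ almost surely. We also do not prove that almost every trajectory converges to a single cycle.
- For a given training set with $0\le\lambda_m\le-\frac12\log\gamma$, the existence of an equilibrium distribution remains undecided.
- We give no useful estimate of the waiting time before collapse. With accurate data it may be very long.

## Conclusion

A finite-memory GP dynamical model with a smooth kernel has no non-degenerate equilibrium distribution once its memory exceeds the state dimension. Its trajectories almost surely collapse, regardless of the training data. The exponent (1) gives the sharp data-independent threshold for shorter memories, while rough Matérn kernels give geometric ergodicity at every memory length.
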